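# Non-negative Matrix Factorization without Pure Records: the Exact Trade-off between Rank and Error

Claude

*Autonomous unpublished manuscript*

## 1. A Poisson curve governs NMF without Pure Records

Bhattacharyya et al. (2016) study $A=BC+N$, where $B$ is $d\times k$, $C$ is $k\times n$ and both are non-negative. They recover $B$ from dominance assumptions together with nearly pure records, and observe that $B$ need not be identifiable without pure records. One can still ask for a factorization that fits the data, which is what their experimental score, the $\ell_1$-residual, measures. We determine how good a fit can be computed, as a function of the number of basis vectors allowed.

Throughout, $\|\cdot\|_1$ is the sum of absolute values of the entries and $k$ is part of the input. The *rank* of a non-negative factorization $B'C'$ is its inner dimension. Its *error* is $\|A-B'C'\|_1/\|A\|_1$.

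**Few Dominant Basis Vectors Assumption** A non-negative $A\ne0$ is a *$(k,s,\delta)$-instance* if it has a factorization $BC$ of rank $k$ and error at most $\delta$ in which each column of $C$ has at most $s$ non-zero entries.

Small coefficients can be moved into the noise, so this says that $s$ basis vectors carry nearly all the weight of a record. It is a variant of the dominance assumption of (Bhattacharyya et al., 2016), and neither implies the other. Nothing is assumed about $B$. The case $s=k$ is unrestricted NMF.

**The Poisson curve** Let $Z_K$ be a Poisson random variable of mean $K$, and put
$$\varphi(K)=\min_{w\ge0}E\,|wZ_K-1| .$$
Let $\bar\varphi$ be the largest convex function below $\varphi$ on $[0,\infty)$.

**Results** We show that, as $\delta\to0$, the best expected error that can be guaranteed with expected rank $Kk$ is exactly $\bar\varphi(K)$. Theorem 1 gives an algorithm that runs in polynomial time for each fixed $s$ and each fixed accuracy. Our main result, Theorem 2, gives a matching lower bound by reduction from Unique Games. In particular, the following hold even for matrices arbitrarily close to a sparse rank $k$ factorization.

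- At the true rank $k$, error $0.604$ is attainable and any error below $0.603$ is hard.
- Error $\varepsilon$ costs $(2/\pi+o(1))\,k/\varepsilon^2$ basis vectors. Both the exponent and the constant are optimal.

"Hard" means NP-hard under randomized reductions, given the Unique Games Conjecture, a proof of which has been announced (OpenAI, 2026). The reduction itself is unconditional.

**Lemma 1.** *(i) $\varphi(K)\le\min(1,K^{-1/2})$, every minimizing $w$ has $wK\le2$, and $\bar\varphi$ is non-increasing. (ii) $\varphi(K)\sim\bar\varphi(K)\sim\sqrt{2/(\pi K)}$ as $K\to\infty$. (iii) $0.603\le\bar\varphi(1)\le\varphi(1)\le3/e-1/2<0.604$.*

*Proof.* (i) Try $w=0$ and $w=1/K$, and note that $E|wZ_K-1|\ge|wK-1|$. A bounded convex function on $[0,\infty)$ is non-increasing.

(ii) The same inequality shows that the minimizer has $wK\to1$. By the central limit theorem and uniform integrability, $E|Z_K-K|$ and $\min_cE|Z_K-c|$ are both asymptotic to $\sqrt{2K/\pi}$. This handles $\varphi$. Also, $\varphi(K)\ge e^{-K}$. So for any $\xi>0$ and large enough $K_0$, the convex function $(1-\xi)\sqrt{2/(\pi(K+K_0))}$ lies below $\varphi$ everywhere. This handles $\bar\varphi$.

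(iii) For $K>0$ the minimum is attained at some $w=1/j$, with value
$$F_j(K)=K/j-1+2E(1-Z_K/j)_+ .$$
We have $F_2(1)=3/e-1/2$. For $j=1,2,3$, the convex function $F_j(K)+0.22K$ has minimum $0.8230\ldots$, $0.8233\ldots$ and $0.889\ldots$ respectively. For $j\ge4$ it is at least $|K/j-1|+0.22K\ge0.88$. Hence $\bar\varphi(K)\ge0.823-0.22K$. □

Both theorems use the following inequality, which treats the terms of a factorization one at a time.

**Lemma 2.** *Let $p\ge0$, $|G|\le1$ and $\psi(x)=G\min(x,p)-(x-p)_+$. For $x_1,\dots,x_m\ge0$,*
$$\Big|p-\sum_lx_l\Big|\ge Gp-\sum_l\psi(x_l).$$

*Proof.* For $m=1$, check the cases $x\le p$ and $x>p$. The general case follows because $\psi$ is concave with $\psi(0)=0$, hence subadditive. □

**On Heavy noise** Scale so that $\|A\|_1=n$. If $\delta\le\varepsilon^3$, the average noise over any $\varepsilon n$ or more columns has $\ell_1$ norm at most $\varepsilon^2$. So the lower bound applies in the Heavy noise model, for every constant value of its parameter. The algorithm needs small $\ell_1$ noise. If instead $\|N\|_2$ is bounded, as for Gaussian noise, one first replaces $A$ by the positive part of its best rank $k$ approximation $A^{(k)}$. Since $A^{(k)}-BC$ has linear rank at most $2k$ and spectral norm at most $2\|N\|_2$, the remaining $\ell_1$ noise is at most $\sqrt{8kdn}\,\|N\|_2$.

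## 2. POISSONNMF: A sampling based Algorithm for NMF

The algorithm computes a fractional factorization and rounds it. The relaxation is a noise-tolerant form of the one in (Fawzi & Parrilo, 2016), and sampling has been used to obtain $\ell_1$ approximate factorizations by Braun et al. (2017). We solve the relaxation by online gradient ascent (Zinkevich, 2003) and exhaustive sampling (Arora et al., 1995).

### 2.1. Notation

Scale so that $\|A\|_1=1$, and let $0<\varepsilon<1/2$. We may assume $\delta\le1$, since $BC=0$ is allowed. Thus $\|BC\|_1\le2$. Let $q_j$ be the sum of column $j$ of $A$, and $q(J)=\sum_{j\in J}q_j$. For $G\in[-1,1]^{d\times n}$ and $R\ge0$, put
$$\Psi_G(R)=\langle G,\min(R,A)\rangle-\|(R-A)_+\|_1-\varepsilon\|R\|_1,$$
where the minimum is entrywise.

**Algorithm** **Input:** $A,k,s,K,\varepsilon$. **Output:** at most $\lceil Kk\rceil$ non-negative rank one matrices.

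1. **Initialize**: $G^1=0$, $T=\lceil k/\varepsilon^2\rceil$, $\tau=2\varepsilon/k$.
2. **Collect terms**: For $p=1,\dots,T$:
   (a) Apply the procedure below to $G^p$ to get $R^p$.
   (b) Wherever $A_{ij}>0$, add $\tau\big(1-k\min(R^p_{ij},A_{ij})/A_{ij}\big)$ to $G^p_{ij}$ and clip to $[-1,1]$. Call the result $G^{p+1}$.
3. **Sample**: Let $m=\lceil Kk\rceil$. Draw $Y_1,\dots,Y_m$ independently. With probability $Kk/m$, $Y_l$ is a uniformly chosen $R^p$. Otherwise it is zero.
4. **Rescale**: Return $wY_1,\dots,wY_m$, where $w$ attains $\varphi(K)$.

### 2.2. Rank One Procedure

Let $t=\lceil8\varepsilon^{-2}\ln(4s/\varepsilon)\rceil$. Try every list of $t$ pairs $(j,c_j)$, repetitions allowed, in which $c_j\le2q_j$ is a positive multiple of $\varepsilon q_j/s$.

1. For $u\ge0$, let $\xi_{ij}(u)=G_{ij}$ if $uc_j<A_{ij}$, and $\xi_{ij}(u)=-1$ otherwise. Let $\hat f_i(u)$ be the average of $\xi_{ij}(u)$ over the list.
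2. Threshold each row: $\hat b_i=\inf\{u\ge0:\hat f_i(u)\le2\varepsilon\}$.
3. Find $\hat c\ge0$ maximizing $\Psi_G(\hat b\hat c^T)$. For each column this is a piecewise linear problem in one variable.

Return the best $\hat b\hat c^T$ found. Its value is non-negative.

**Theorem 1.** *On a $(k,s,\delta)$-instance,* **POISSONNMF** *returns a factorization with rank at most $\lceil Kk\rceil$, expected rank at most $Kk$, and expected error at most*
$$\varphi(K)+2\delta+20\varepsilon .$$
*It runs in time $\mathrm{poly}(d,k,K)\cdot(ns/\varepsilon)^{O(\varepsilon^{-2}\log(s/\varepsilon))}$.*

The proof rests on two lemmas.

### 2.3. Finding a Fractional Factorization

**Lemma 3.** *The procedure returns $R$ with $k\Psi_G(R)\ge\langle G,A\rangle-\delta-8\varepsilon$.*

*Proof.* Let $R_l=B_{\cdot,l}C_{l,\cdot}$ and let $J_l$ be the support of $C_{l,\cdot}$. Then $\sum_lq(J_l)\le s$ and $\sum_l\|R_l\|_1\le2$. By Lemma 2, $\sum_l\Psi_G(R_l)\ge\langle G,A\rangle-\delta-2\varepsilon$. So it suffices to show, for each $l$, that
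$$\Psi_G(R)\ge\Psi_G(R_l)-2\varepsilon\|R_l\|_1-2\varepsilon q(J_l)/s.\tag{1}$$

Write $R_l=bc^T$ with $\|b\|_1=1$. A column with $c_j>2q_j$ contributes at most $2q_j-c_j<0$, so set such $c_j$ to zero. Round the others down to multiples of $\varepsilon q_j/s$. This loses at most $\varepsilon q(J_l)/s$. If now $c=0$, we are done.

Otherwise, draw the $t$ indices of the list independently from $c/\|c\|_1$, and let $f_i=E\hat f_i$. As a function of $b_i=u$, the contribution of row $i$ has derivative $\|c\|_1(f_i(u)-\varepsilon)$. Since $\hat f_i$ is non-increasing, replacing $b_i$ by $\hat b_i$ loses
$$\|c\|_1\int_0^\infty(f_i(u)-\varepsilon)\big(\mathbf 1[u<b_i]-\mathbf 1[\hat f_i(u)>2\varepsilon]\big)\,du .$$

For $u<b_i$, the integrand has expectation at most $2\varepsilon$. This is immediate if $f_i(u)\le3\varepsilon$, and follows from Hoeffding's inequality otherwise.

For $u\ge b_i$, the integrand is at most 2, and is positive only if $f_i(u)<\varepsilon$ and $\hat f_i(u)>2\varepsilon$. In that event more than half of the sampled indices satisfy $uc_j<A_{ij}$. Let $\theta_i(u)$ be the probability that a single sample does so. By symmetry, and Hoeffding's inequality for the other $t-1$ samples, the event has probability at most
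$$2\theta_i(u)e^{-\varepsilon^2t/8}\le\varepsilon\theta_i(u)/(2s).$$
Moreover $\|c\|_1\int_0^\infty\theta_i(u)\,du\le\sum_{j\in J_l}A_{ij}$.

Summing over $i$, the expected loss is at most $2\varepsilon\|c\|_1+\varepsilon q(J_l)/s$. Some list does at least as well, and $\hat c$ is at least as good as $c$. This proves (1). □

**Lemma 4.** *Let $F=\frac kT\sum_p\min(R^p,A)$ and $X=\frac kT\sum_p\|(R^p-A)_+\|_1$. Then $\|A-F\|_1+X\le\delta+10\varepsilon$.*

*Proof.* Fix an entry with $A_{ij}>0$. Let $\rho_p=\min(R^p_{ij},A_{ij})/A_{ij}$, $x_p=1-k\rho_p$ and $y=\mathrm{sign}(\sum_px_p)$. Then $x_p^2\le1+k^2\rho_p$, and
$$(G_{ij}^{p+1}-y)^2\le(G_{ij}^p-y)^2+2\tau x_p(G_{ij}^p-y)+\tau^2x_p^2 .$$
Summing over $p$ gives
$$\Big|\sum_px_p\Big|\le\sum_pG^p_{ij}x_p+\frac1{2\tau}+\frac\tau2\sum_p(1+k^2\rho_p).$$
Multiply by $A_{ij}/T$, sum over entries and add $X$:
$$\|A-F\|_1+X\le\frac1T\sum_p\big(\langle G^p,A\rangle-k\Psi_{G^p}(R^p)\big)+\frac1{2\tau T}+\frac\tau2 .$$
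The last two terms total at most $2\varepsilon$. Now apply Lemma 3. □

### 2.4. Rounding

*Proof.* (**of Theorem 1**) The rank and time bounds are immediate. Fix an entry with $A_{ij}>0$ and let $x=F_{ij}/A_{ij}$. The variables $\min((Y_l)_{ij},A_{ij})/A_{ij}$ are independent and lie in $[0,1]$. Their sum $S$ has mean $Kx$.

The expectation of a convex function cannot decrease when a $[0,1]$ variable is replaced by a Bernoulli variable of the same mean, or a Bernoulli variable by a Poisson variable of the same mean. Therefore
$$E|wS-1|\le E|wZ_{Kx}-1|\le\varphi(K)+wK|x-1| .$$
The parts $w(Y_l-A)_+$ have expected total mass $wKX$. So the expected error is at most $\varphi(K)+wK(\|A-F\|_1+X)$. Lemmas 1 and 4 finish the proof. □

## 3. Hardness of improving on the Poisson curve

Exact NMF is NP-hard (Vavasis, 2009), and the related biclique cover and partition numbers are very hard to approximate (Chalermsook et al., 2014). These results concern exact representation. Rank one $\ell_1$ approximation is NP-hard to solve optimally (Gillis & Vavasis, 2018); see (Seraghiti et al., 2026) for recent work on $\ell_1$ NMF. On the algorithmic side, Arora et al. (2012) approximate general NMF in Frobenius norm in time exponential in $\mathrm{poly}(k)$. The closest work in aim is (Bhaskara & Tai, 2019), which fits sparse *signed* factorizations in Frobenius norm by enlarging the dictionary. We know of no earlier sharp trade-off between rank and error for NMF.

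Sharp thresholds of Poisson type are known for choosing sets from a *given* family (Feige, 1998; Barman et al., 2021). We use Feige's partition systems. As in (Feige et al., 2002), we also arrange for the whole family to split into good solutions.

Two features of NMF prevent a direct reduction. First, each record chooses its own coefficients and can thereby avoid covering a feature twice. Second, basis vectors need not come from any given family.

### 3.1. Unique Games and the hardness theorem

A *translation game* consists of a bipartite multigraph $(U,V,E)$, a finite abelian group $\Sigma$ and shifts $\pi_e\in\Sigma$. A labeling $\ell$ satisfies $e=(u,v)$ if $\ell(u)=\ell(v)+\pi_e$. The *value* is the largest fraction of edges satisfied by a labeling.

**(UG)** *For every $\gamma>0$ there is a $\Sigma$ for which it is NP-hard to distinguish value at least $1-\gamma$ from value at most $\gamma$.*

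This is equivalent to the conjecture of Khot (2002), by (Khot et al., 2007).

**Theorem 2.** *For every $\eta\in(0,1)$ there are $\gamma>0$ and an integer $s$ with the following property. For each fixed $\Sigma$, a randomized polynomial time reduction takes a translation game and either correctly declares its value to be below $1-\gamma$, or outputs a 0/1 matrix $A$ and an integer $k$. In the latter case, with probability at least $0.99$:*

1. *If the value is at least $1-\gamma$, then $A$ is a $(k,s,\eta)$-instance, with 0/1 factors.*
2. *If the value is at most $\gamma$, then for every $m$, every non-negative factorization of rank $m$ has error at least $\bar\varphi(m/k)-\eta$.*

The factorization in the second case need not be sparse. The proof has three steps.

1. We round the semidefinite relaxation of the game to place all the partition systems in one probability space. Overlaps then occur inside each record, where coefficients cannot remove them. This makes it hard to *select* basis vectors from a given family.
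2. We take a Cartesian power of the selection problem. In it, any basis vector that serves many records behaves like a member of the given family.
3. We sample finitely many features.

**Parameters** Put $\varepsilon=\eta/16$, $D=\lceil\varepsilon^{-3}\rceil$ and $\Lambda=D/\varepsilon^2$. Write $\theta=(D+3)\gamma^{1/3}$, and choose $\gamma$ so small that
$$D(\gamma+\theta)\le\varepsilon,\qquad \Lambda D\theta+D^2\Lambda^2\gamma\le\varepsilon.\tag{2}$$

**Regularity** We may assume the game is $\Delta$-regular, with $\Delta$ depending only on $\gamma$. The standard argument is as follows. On the edges at each vertex $p$, place a $\Delta_0$-regular expander whose non-trivial normalized eigenvalues have absolute value at most $\gamma/3$. The new vertices are the pairs $(p,e)$ with $e$ an edge at $p$. For each $e=(u,v)$, each neighbor $e'$ of $e$ at $u$ and each neighbor $e''$ of $e$ at $v$, join $(u,e')$ to $(v,e'')$ with shift $\pi_e$.

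The new game is $\Delta_0^2$-regular and its value is no smaller. Encode a new labeling by unit vectors in $\mathbb R^\Sigma$. Its neighborhood averages at $p$ are within $\gamma/3$, in root mean square, of its overall average at $p$. The overall averages define a random labeling of the old game. So the value rises by at most $2\gamma/3$, and it suffices to start from parameter $\gamma/3$.

With $\Delta$ fixed, put
$$a=\Delta^D,\quad \kappa=8^{a+3},\quad x_0=\Big(\frac{\varepsilon^3}{2\kappa}\Big)^2,\quad M=\Big\lceil\frac1{\varepsilon x_0}\Big\rceil,\quad s=DM^a .$$
Then $M\ge\max(32,D)$, and so $s\le M^{a+1}$.

**Hashing the labels** Consider vectors $\xi_{p,\sigma}$, for $p\in U\cup V$ and $\sigma\in\Sigma$, that are orthonormal for each fixed $p$. Minimizing
$$\operatorname*{avg}_{e=(u,v)}\ \max_\sigma\|\xi_{v,\sigma}-\xi_{u,\sigma+\pi_e}\|_2^2$$
is a semidefinite program. A labeling of value at least $1-\gamma$ gives objective at most $2\gamma$: take $\xi_{p,\sigma}$ to be the standard basis vector indexed by $\sigma-\ell(p)$. The reduction solves the program to within $\gamma$. If the result exceeds $3\gamma$, it declares the value to be below $1-\gamma$.

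Otherwise, let $g$ be a standard Gaussian vector. Cut $\mathbb R$ into $D$ intervals of equal Gaussian measure, and let $x(p,\sigma)\in[D]$ be the index of the interval containing $\langle g,\xi_{p,\sigma}\rangle$. For each $p$, the variables $x(p,\sigma)$ are independent and uniform.

Two unit vectors at distance $b$ get different indices with probability at most $D\gamma^{1/3}+b^2/\gamma^{2/3}$. Indeed, either the first projection is within $\gamma^{1/3}$ of an endpoint, or the two projections differ by more than $\gamma^{1/3}$. Thus
$$\theta_e:=\max_\sigma\Pr[x(v,\sigma)\ne x(u,\sigma+\pi_e)]\quad\text{satisfies}\quad\operatorname*{avg}_e\theta_e\le\theta.\tag{3}$$
We ignore finite precision, which changes the output distribution by an exponentially small amount.

### 3.2. Selecting Basis Vectors from a given family

A *slot* is a pair $(v,i)\in V\times[D]$. A *star* is a tuple $f=(u,e_1,\dots,e_D)$ of edges $e_i=(u,v_i)$, repetitions allowed. It *contains* the slots $(v_i,i)$. Each slot lies in exactly $a$ stars.

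The probability space $\Omega$ carries $g$ and independent uniform variables $z_f,\,y_{v,i,\sigma}\in[M]$. We define two families of events.

- A *candidate* is $t=(v,i,\sigma,\alpha,\beta)$, where $\beta\in[M]$ and $\alpha$ assigns a value in $[M]$ to each star containing $(v,i)$. Its event is
$$S_t=\{x(v,\sigma)=i,\ \ y_{v,i,\sigma}=\beta,\ \ z_f=\alpha_f\text{ for all }f\ni(v,i)\}.$$
It has probability $\mu=1/(DM^{a+1})$.
- A *target* is $\rho=(f,\zeta)$ with $\zeta\in[M]$. Its event is $S_\rho=\{z_f=\zeta\}$, of probability $1/M=s\mu$.

Let $\mathcal T$ be the set of candidates and $Q=|\Sigma|$. Call $t$ and $\rho$ *incident*, written $t\sim\rho$, if $f$ contains $(v,i)$ and $\alpha_f=\zeta$. In that case $S_t\subseteq S_\rho$. Each candidate is incident with $a$ targets, and each target with $sQ$ candidates. Further:

**(P1)** If $t\not\sim\rho$, then $\Pr(S_t\cap S_\rho)\le\mu/M$.

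**(P2)** Any $j$ distinct candidates occur together with probability at most $\mu M^{1-j}$. Any $j$ distinct targets occur together with probability at most $s\mu M^{1-j}$.

In each case, either the events are incompatible or each additional event fixes a fresh $y$ or $z$ variable.

**Lemma 5.** *If the value is at least $1-\gamma$, there is a coloring $\chi:\mathcal T\to\Sigma$ with classes of equal size such that, for each color $c$, every target is incident with $s$ candidates of color $c$ and*
$$\operatorname*{avg}_\rho\Big\|\mathbf 1_{S_\rho}-\sum_{t\sim\rho,\ \chi(t)=c}\mathbf 1_{S_t}\Big\|_{L^1}\le\varepsilon s\mu .$$

*Proof.* Take an optimal labeling $\ell$ and put $\chi(t)=\sigma-\ell(v)$. The counts are immediate. On $S_\rho$ the sum equals $\sum_i\mathbf 1[x(v_i,\ell(v_i)+c)=i]$. Compare it term by term with
$$\sum_i\mathbf 1[x(u,\ell(u)+c)=i]=1 .$$
If $e_i$ is satisfied, the $i$th terms differ with probability at most $\theta_{e_i}$. In a uniform star each $e_i$ is a uniform edge. So the average is at most $D(\gamma+\theta)s\mu$, and (2) applies. □

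For $X\subseteq\mathcal T$, define
$$\mathrm{cost}(X)=\frac1{s\mu}\operatorname*{avg}_\rho\ \min_{w\ge0}\Big\|\mathbf 1_{S_\rho}-\sum_{t\in X,\ t\sim\rho}w_t\mathbf 1_{S_t}\Big\|_{L^1}.$$
Each target chooses its own weights.

**Lemma 6.** *If the value is at most $\gamma$, then every $X$ has $\mathrm{cost}(X)\ge\bar\varphi(Q|X|/|\mathcal T|)-3\varepsilon$.*

*Proof.* Condition on all the $y$ and $z$ variables. Let $L(v,i)$ be the set of $\sigma$ such that the unique candidate $(v,i,\sigma,\alpha,\beta)$ consistent with them lies in $X$. Letting the weights depend on $y,z$ can only lower the cost. Hence
$$\mathrm{cost}(X)\ge E_{y,z}\operatorname*{avg}_f\ \min_{w\ge0}E_g\Big|1-\sum_i\sum_{\sigma\in L(v_i,i)}w_{i\sigma}\mathbf 1[x(v_i,\sigma)=i]\Big|.\tag{4}$$
Put $n_f=\sum_i|L(v_i,i)|$. By regularity, $E_{y,z}\operatorname{avg}_f\,n_f/D=Q|X|/|\mathcal T|$. We compare the minimum in (4) with $\varphi(n_f/D)$ in three cases.

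*Case 1: $n_f>\Lambda$.* Then $\varphi(n_f/D)\le\varepsilon$ by Lemma 1, while the minimum is non-negative.

*Case 2: $n_f\le\Lambda$, and two of the shifted labels $\sigma+\pi_{e_i}$, $\sigma\in L(v_i,i)$, coincide.* They must come from distinct positions $i\ne i'$. Fix such a pair of positions and label the game as follows. Give each $v$ a random member of $L(v,i)$. For each $u$, pick a random edge $e'=(u,v')$ and a random $\sigma'\in L(v',i')$, and give $u$ the label $\sigma'+\pi_{e'}$. Use arbitrary labels for empty lists.

This labeling has expected value at most $\gamma$. So at most a fraction $\Lambda^2\gamma$ of stars have $n_f\le\Lambda$ and a coincidence at $(i,i')$. Case 2 therefore covers at most a fraction $D^2\Lambda^2\gamma$ of stars, and in each we lose at most 1.

*Case 3: $n_f\le\Lambda$, and the shifted labels are distinct.* Lowering a weight above 1 to 1 never increases the error, so assume all weights are at most 1. Replacing each $x(v_i,\sigma)$ by $x(u,\sigma+\pi_{e_i})$ then changes the expectation by at most $\Lambda\sum_i\theta_{e_i}$.

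The indicators are now $n_f$ independent Bernoulli variables of mean $1/D$. By convexity and symmetry, equal weights are optimal. The sum of the indicators has the same mean as $Z_{n_f/D}$, and is within total variation distance $n_f/D^2\le\varepsilon$ of it (Le Cam, 1960). Since $|1-Y|=Y-1+2(1-Y)_+$, the minimum in (4) is at least
$$\varphi(n_f/D)-2\varepsilon-\Lambda\sum_i\theta_{e_i}.$$

Combining the cases with (2) and (3) gives $\mathrm{cost}(X)\ge E_{y,z}\operatorname{avg}_f\varphi(n_f/D)-3\varepsilon$. Jensen's inequality for $\bar\varphi$ finishes the proof. □

### 3.3. From selection to NMF

Let $h$ be a large constant, chosen after all the others. The features are the points of $\Omega^h$. Put $\nu=\mu^h$.

- A *block* is a tuple $\mathbf t\in\mathcal T^h$. The set $S_{\mathbf t}=\prod_jS_{t_j}$ has measure $\nu$.
- A *record* is a tuple $r=(r_1,\dots,r_h)$ in which one coordinate is a target and the others are candidates. The position of the target is the *direction* of $r$. The set $S_r=\prod_jS_{r_j}$ has measure $s\nu$.

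The column of record $r$ is the function $\mathbf 1_{S_r}$. For $r$ of direction $j$, write $\mathbf t\sim r$ if $t_j\sim r_j$ and the tuples agree elsewhere. Each block is incident with $a$ records in each direction.

Let $n$ be the number of records and put $k=|\mathcal T|^h/Q$. Both are polynomial in the size of the game. Counting incidences, the total mass of the columns is
$$W=ns\nu=kha\nu.\tag{5}$$

**Lemma 7.** *If the value is at least $1-\gamma$, there are $k$ blocks such that each record is incident with $s$ of them, and approximating each column by the sum of these $s$ indicators has total $L^1$ error at most $\varepsilon W$.*

*Proof.* Take the blocks with $\sum_j\chi(t_j)=0$. When all coordinates but one are fixed, the remaining coordinate ranges over a single color class. Apply Lemma 5. □

We turn to arbitrary basis vectors. A *term* is a function $b\ge0$ on $\Omega^h$ with $\int b=1$, together with coefficients $c_r\ge0$. Its *overlap* with record $r$ is
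$$o_r=\int_{S_r}\min(c_rb,1).$$
Call $r$ *live* for the term if $o_r>(\frac12+\varepsilon)c_r$. A live record has $c_r\le2s\nu$. Call it *large* if $c_r\ge x_0\nu$, and *small* otherwise.

**Lemma 8.** *Fix a term, a direction and $0<x\le1$. At most $\kappa/\sqrt x$ live records of that direction have $c_r\ge x\nu$.*

*Proof.* Let $\mathcal L$ be the set of these records, and suppose $L=|\mathcal L|\ge1$. Put $\tilde b=\min(b,1/(x\nu))$. Then $\int\tilde b\le1$, and $\int_{S_r}\tilde b\ge o_r/c_r>1/2$ for $r\in\mathcal L$. So the set $H$ of points lying in at least $L/4$ of the sets $S_r$ has $\int_H\tilde b\ge1/4$.

We choose records from $\mathcal L$ one at a time. The *box* of the chosen records is the set of all tuples that agree, in each coordinate, with some chosen record. It is empty at the start.

Suppose the box has at most $L/8$ tuples. Then every point of $H$ lies in at least $L/8$ records of $\mathcal L$ outside the box. One of these records therefore contains at least $1/8$ of the $\tilde b$-mass of $H$. Choose it, replace $H$ by $H\cap S_r$, and repeat.

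At the end, suppose the chosen records take $n_j$ distinct values in coordinate $j$, and let $p=\sum_j(n_j-1)$. Then $2^p\ge\prod_jn_j>L/8$. Each choice after the first increased $p$, so there were at most $p+1$ choices. By (P2), the final $H$ has measure at most $s\nu M^{-p}\le\nu M^{a+1-p}$. Hence
$$\tfrac14\,8^{-p-1}\le\int_H\tilde b\le M^{a+1-p}/x .$$
If $p\ge a+1$, then $M\ge32$ gives $x\le32^{a+2}4^{-p}$. If $p\le a$, the same bound holds because $x\le1$. Thus $L<8\cdot2^p\le\kappa/\sqrt x$. □

**Lemma 9.** *For each term there is a block incident with all its large records, except those in at most two directions.*

*Proof.* Let $r,r'$ be large, and put $\tilde b=\min(b,1/(x_0\nu))$. Each of $S_r,S_{r'}$ has $\tilde b$-mass above $\frac12+\varepsilon$. Their intersection therefore has $\tilde b$-mass above $2\varepsilon$, and measure above $2\varepsilon x_0\nu>\nu/M$.

Suppose their directions differ. The measure of the intersection is a product of $h$ factors, each at most $\mu$. By (P1) and (P2), a factor is at most $\mu/M$ unless the two coordinates are equal candidates, or an incident candidate and target. So one of these holds in every coordinate, and some block $\mathbf t$ is incident with both records.

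Fix such a pair $r,r'$ and its block $\mathbf t$. (If there is no such pair, any block will do.) Let $r''$ be large, with a third direction $j$. Apply the preceding paragraph to $(r,r'')$ and to $(r',r'')$. In each coordinate other than $j$, at least one of $r,r'$ holds the candidate of $\mathbf t$, so $r''$ holds it too. In coordinate $j$ we get $t_j=r_j\sim r''_j$. Hence $\mathbf t\sim r''$. □

**Lemma 10.** *Suppose the value is at most $\gamma$, $h$ is large enough and $m\le k/\varepsilon^2$. Then any $m$ terms $(b_l,c_{lr})$ satisfy*
$$\sum_r\Big\|\mathbf 1_{S_r}-\sum_lc_{lr}b_l\Big\|_{L^1}\ge(\bar\varphi(m/k)-10\varepsilon)W .$$

*Proof.* We may assume $\sum_{l,r}c_{lr}\le2W$, since otherwise the left side exceeds $W$. Let $\mathbf t(l)$ be the block that Lemma 9 gives for term $l$.

*A dual witness.* A *line* is a direction $j$ together with a candidate for each other coordinate. Each record of direction $j$ lies on one such line. For a line, let $X\subseteq\mathcal T$ consist of the $j$th coordinates of the blocks $\mathbf t(l)$ on it. In each direction there are $|\mathcal T|^{h-1}$ lines, and each block lies on one of them. So $Q|X|/|\mathcal T|$ has average at most $m/k$.

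Let $r$ be a record on this line, with target $\rho$. Linear programming duality gives a function $G:S_\rho\to[-1,1]$ with two properties:

- $\int_{S_t}G\le0$ for all $t\in X$ with $t\sim\rho$;
- $\int_{S_\rho}G$ equals the minimum for $\rho$ in the definition of $\mathrm{cost}(X)$.

Define $G_r(\omega)=G(\omega_j)$ on $S_r$. Lemma 6, with the convexity and monotonicity of $\bar\varphi$, gives
$$\sum_r\int_{S_r}G_r\ge(\bar\varphi(m/k)-3\varepsilon)W.\tag{6}$$
By Lemma 2, the total error is at least the left side of (6) minus $\sum_{l,r}\Psi_{lr}$, where
$$\Psi_{lr}=\int_{S_r}G_r\min(c_{lr}b_l,1)-(c_{lr}-o_{lr})\ \le\ 2o_{lr}-c_{lr}\ \le\ c_{lr}.$$
We show that $\sum_{l,r}\Psi_{lr}\le7\varepsilon W$. Below, the constants in $O(\cdot)$ depend only on $\varepsilon$.

*Records that are not live.* Here $\Psi_{lr}\le2\varepsilon c_{lr}$. The total is at most $4\varepsilon W$.

*Small records.* By Lemma 8, for one term and one direction their coefficients sum to at most
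$$\nu\int_0^{x_0}\kappa x^{-1/2}dx=\varepsilon^3\nu .$$
By (5), the total is at most $mh\varepsilon^3\nu\le\varepsilon W$.

*Large records in the exceptional directions.* By Lemma 8, a term has at most $2\kappa/\sqrt{x_0}$ of these. Each contributes at most $2s\nu$. The total is $O(W/h)$.

*The other large records.* Fix $l$ and write $\mathbf t=\mathbf t(l)$. These records are incident with $\mathbf t$, and
$$\Psi_{lr}\le2s\nu\int_{S_r\setminus S_{\mathbf t}}b_l+\int_{S_{\mathbf t}}G_r\min(c_{lr}b_l,1).\tag{7}$$
A point of $S_r\setminus S_{\mathbf t}$ violates $S_{\mathbf t}$ in exactly one coordinate, the direction of $r$. It therefore lies in at most $a$ of these sets. The first terms of (7) sum to at most $2sa\nu$, which is $O(W/h)$ over all $l$.

For the second terms, let $E_{\mathbf t}$ denote expectation conditioned on $S_{\mathbf t}$. Under this conditioning the $h$ coordinates are independent, and $E_{\mathbf t}G_r\le0$ for every $r\sim\mathbf t$. Split these $ha$ records into $a$ groups, each with one record per direction. Within a group the centered functions $G_r-E_{\mathbf t}G_r$ are orthogonal and have norm at most 1. For any fixed $H\subseteq S_{\mathbf t}$, the inequalities of Bessel and Cauchy–Schwarz give
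$$\sum_{r\sim\mathbf t}\big(E_{\mathbf t}[G_r\mathbf 1_H]\big)_+\le\sum_{r\sim\mathbf t}\big|\mathrm{Cov}_{\mathbf t}(G_r,\mathbf 1_H)\big|\le a\sqrt h.\tag{8}$$

On $S_{\mathbf t}$, the function $\min(c_{lr}b_l,1)$ is an average of indicators of level sets $\{b_l>u\}\cap S_{\mathbf t}$. These sets form a chain that does not depend on $r$. Grouping them by measure, we find at most $2\varepsilon^{-3}$ representatives such that every level set differs from one of them in measure at most $\varepsilon^3\nu$.

Applying (8) to each representative, the second terms of (7) sum to at most
$$ha\varepsilon^3\nu+2\varepsilon^{-3}a\sqrt h\,\nu .$$
Over all $l$ this is at most $\varepsilon W+O(W/\sqrt h)$.

Altogether $\sum_{l,r}\Psi_{lr}\le6\varepsilon W+O(W/\sqrt h)$. This is at most $7\varepsilon W$ for a large enough constant $h$. □

### 3.4. Sampling the Features

*Proof.* (**of Theorem 2**) Draw $d$ independent points $\omega\in\Omega^h$. Let the rows of $A$ be the vectors $A(\omega)=(\mathbf 1_{S_r}(\omega))_r$.

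Let $m\le k/\varepsilon^2$, and let $C'$ be an $m\times n$ matrix whose rows are probability vectors. Every factorization can be written with such a $C'$. Define
$$F_{C'}(\omega)=\min_{b\ge0}\|A(\omega)-b^TC'\|_1\in[0,n].$$
A minimizer has $\|b\|_1\le2n$. So moving each row of $C'$ by at most $\xi=\varepsilon s\nu$ in $\ell_1$ changes $F_{C'}$ by at most $2n\xi=2\varepsilon W$. These matrices have a $\xi$-net of size at most $(3/\xi)^{mn}$, and $\xi$ is a constant.

By Hoeffding's inequality and a union bound, a polynomial $d$ suffices for the following to hold with probability $0.99$. Each of these functions has sample mean within $\varepsilon W$ of its expectation:

- $F_{C'}$, for every net point and every $m\le k/\varepsilon^2$;
- $\|A(\omega)\|_1$, whose expectation is $W$;
- if the value is at least $1-\gamma$, the error in row $\omega$ of the factorization of Lemma 7, which lies in $[0,sn]$.

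The sample mean of every $F_{C'}$ is then within $5\varepsilon W$ of its expectation.

If the value is at least $1-\gamma$, the sampled factorization of Lemma 7 has error at most $2\varepsilon/(1-\varepsilon)\le\eta$.

Suppose the value is at most $\gamma$. Since $A(\omega)$ takes finitely many values, we can take the minimizer $b$ to be a simple function of $\omega$. After normalizing its coordinates, Lemma 10 gives $EF_{C'}\ge(\bar\varphi(m/k)-10\varepsilon)W$. Every rank $m$ factorization of $A$ therefore has error at least
$$\frac{(\bar\varphi(m/k)-15\varepsilon)_+}{1+\varepsilon}\ge\bar\varphi(m/k)-\eta .$$
For $m>k/\varepsilon^2$ the claim is trivial, because $\bar\varphi(m/k)\le\varepsilon$. □

## 4. The optimal trade-off

**Corollary 1.** *Fix $K>0$ and $\varepsilon\in(0,1)$.*

1. *For every fixed $s$, a randomized polynomial time algorithm achieves expected rank at most $Kk$ and expected error at most $\bar\varphi(K)+2\delta+\varepsilon$ on all $(k,s,\delta)$-instances.*
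2. *Assume (UG) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\delta>0$ there is an $s$ such that no randomized polynomial time algorithm achieves expected rank at most $Kk$ and expected error at most $\bar\varphi(K)-\varepsilon$ on all $(k,s,\delta)$-instances.*

*Proof.* The value $\bar\varphi(K)$ is the infimum of $E\varphi(K')$ over two-valued random variables $K'$ of mean $K$. Drawing a suitable $K'$ and applying Theorem 1 proves the first part.

For the second, apply Theorem 2 with $\eta=\min(\delta,\varepsilon/3)$ and run the supposed algorithm. Let $Y$ be the error of its output minus $\bar\varphi(\mathrm{rank}/k)$. In the second case of Theorem 2, $Y\ge-\varepsilon/3$ always. In the first case, Jensen's inequality gives $EY\le-\varepsilon$. Since $Y\ge-1$, we then have $Y\le-2\varepsilon/3$ with probability at least $\varepsilon/3$. A constant number of runs distinguishes the two cases. □

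The two numerical statements of Section 1 follow from Theorems 1 and 2 and Lemma 1. They hold with a strict bound on the rank, because Theorem 1 never exceeds $\lceil Kk\rceil$ terms and one can keep the best of several runs.

**Unrestricted NMF** With $s=k$, Theorem 1 runs in quasi-polynomial time. So $\bar\varphi$ is also the exact trade-off for quasi-polynomial time with no assumption on the factors, provided (UG) holds and NP has no randomized quasi-polynomial time algorithms.

**What remains open** The hard instances have arbitrarily small constant noise, and we do not settle the case $\delta=0$. Their sparsity $s$ is a large constant, so a better curve may hold for a particular small $s$. With a strict rank bound, the threshold lies between $\bar\varphi(K)$ and $\varphi(K)$, and we do not locate it where the two differ. Finally, the proof of Lemma 10 is specific to $\ell_1$ and gives no threshold for the Frobenius norm.

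## References

Arora, S., Ge, R., Kannan, R., and Moitra, A. Computing a nonnegative matrix factorization – provably. In *STOC*, 2012.

Arora, S., Karger, D., and Karpinski, M. Polynomial time approximation schemes for dense instances of NP-hard problems. In *STOC*, 1995.

Barman, S., Fawzi, O., and Fermé, P. Tight approximation guarantees for concave coverage problems. In *STACS*, 2021.

Bhaskara, A. and Tai, W. M. Approximate guarantees for dictionary learning. In *COLT*, 2019.

Bhattacharyya, C., Goyal, N., Kannan, R., and Pani, J. Non-negative matrix factorization under heavy noise. In *ICML*, 2016. With supplement.

Braun, G., Jain, R., Lee, T., and Pokutta, S. Information-theoretic approximations of the nonnegative rank. *Computational Complexity*, 26, 2017.

Chalermsook, P., Heydrich, S., Holm, E., and Karrenbauer, A. Nearly tight approximability results for minimum biclique cover and partition. In *ESA*, 2014.

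Fawzi, H. and Parrilo, P. Self-scaled bounds for atomic cone ranks: applications to nonnegative rank and cp-rank. *Mathematical Programming*, 158, 2016.

Feige, U. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45, 1998.

Feige, U., Halldórsson, M., Kortsarz, G., and Srinivasan, A. Approximating the domatic number. *SIAM Journal on Computing*, 32, 2002.

Gillis, N. and Vavasis, S. On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. *Mathematics of Operations Research*, 43, 2018.

Khot, S. On the power of unique 2-prover 1-round games. In *STOC*, 2002.

Khot, S., Kindler, G., Mossel, E., and O'Donnell, R. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37, 2007.

Le Cam, L. An approximation theorem for the Poisson binomial distribution. *Pacific Journal of Mathematics*, 10, 1960.

OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.

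Seraghiti, G., Dubrulle, K., Vandaele, A., and Gillis, N. Nonnegative matrix factorization in the component-wise L1 norm for sparse data. arXiv:2603.29715, 2026.

Vavasis, S. On the complexity of nonnegative matrix factorization. *SIAM Journal on Optimization*, 20, 2009.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
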